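# An Exact Popov Criterion for Momentum-Based Methods with Random Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact stability threshold is determined for momentum-based methods of any order whose look-ahead parameter is drawn at random in each iteration. The objective is only assumed to have a gradient in the sector $[0,L]$. The threshold is given by a discrete-time Popov criterion that needs no slope restriction, and it depends on the look-ahead distribution through three numbers. Below the threshold, the gradient vanishes almost surely and the iterates obey a dimension-free bound. Above it, some objective amplifies the initial error by an arbitrarily large factor with probability arbitrarily close to one. For a constant look-ahead, the criterion reduces to the passivity condition of Moalemi and Forbes, which is therefore sharp. An explicit unbiased randomization extends the stepsize range of the heavy-ball and Nesterov methods from about $(1-\beta)^2/L$ to $2(1-\beta)/L$, and this range is optimal.

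## I. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and suppose that a minimizer $x^*$ is sought. For $0\le m\le L$ and $L>0$, the class $\mathcal F_{m,L}$ consists of the functions that satisfy
$$
\Big\|\nabla f(x)-\tfrac{L+m}{2}(x-x^*)\Big\|\le\tfrac{L-m}{2}\|x-x^*\|,\qquad x\in\mathbb R^n. \tag{1}
$$
For $m=0$, this sector bound reads $\langle\nabla f(x),x-x^*\rangle\ge\|\nabla f(x)\|^2/L$. It implies neither convexity nor Lipschitz continuity of the gradient.

The basic momentum recursion is
$$
x^{k+1}=x^k+\beta(x^k-x^{k-1})-\alpha\nabla f(y^k),\qquad y^k=x^k+\gamma_k(x^k-x^{k-1}), \tag{2}
$$
with $\alpha>0$ and $0\le\beta<1$. The look-ahead $\gamma_k\equiv0$ gives the heavy-ball (HB) method, and $\gamma_k\equiv\beta$ gives Nesterov's accelerated gradient (NAG) method.

Such recursions can be studied as Lur'e systems [2]. On $\mathcal F_{m,L}$ with $m>0$, the circle criterion is applied to HB in [3] and to a general constant look-ahead in [4]. Moalemi and Forbes [1] reach the case $m=0$ through passivity. For HB and NAG, respectively, they obtain the sufficient conditions
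$$
\alpha L<\frac{2(1-\beta)^2}{1+\beta},\qquad \alpha L<\frac{2(1-\beta)^2}{2\beta^2-\beta+1}. \tag{3}
$$

These stability proofs apply equally to a sector-bounded vector field that has no potential. In continuous time, the potential is exploited by Popov's criterion [5], [6], which adds a multiple of $f$ to the storage function. Its discrete-time counterparts, such as [7], require a bound on the slope of the nonlinearity. Without one, a sampled gradient does not control the change of $f$ between two iterates.

This paper shows that a random look-ahead restores Popov's multiplier without a slope bound, and that the resulting criterion is exact. Theorem 1 gives the threshold for momentum filters of any order. Corollaries 1 and 2 evaluate it for (2) and identify the optimal look-ahead distributions. Corollary 3 shows that fast random sampling preserves the continuous-time Popov guarantee, whereas fast periodic sampling requires the circle condition.

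Two ingredients come from earlier work.

- The gradient at a random point of a segment gives an unbiased estimate of the increment of $f$. This device is used in [8]–[10] to find approximate stationary points of Lipschitz functions. Related randomizations of momentum appear in [11], [12] for objectives with Lipschitz gradient.
- Finitely many gradients can be interpolated by local perturbations of a quadratic [13].

The main new step is the converse for random queries, where the objective has to be prescribed along a whole tree of segments.

Section II sets up the model, and Section III states the criterion and the main theorem. Section IV derives the consequences, Section V tabulates some thresholds, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Coordinates are chosen so that $x^*=0$ and $f(x^*)=0$. Integrating (1) along rays gives $0\le f(x)\le\frac L2\|x\|^2$. Matrices act on stacked vectors in $(\mathbb R^n)^p$ through their Kronecker product with the identity, and $\|s\|_P^2=\langle s,Ps\rangle$. Expectation conditioned on $\gamma_0,\dots,\gamma_{k-1}$ is written $\mathbb E_k$.

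### B. Control Interpretation of the Methods

The methods considered are
$$
\begin{aligned}
s^{k+1}&=As^k-Bu^k, & x^{k+1}&=x^k+Cs^{k+1},\\
y^k&=x^k+\gamma_k(x^k-x^{k-1}), & u^k&=\nabla f(y^k),
\end{aligned} \tag{4}
$$
where $A\in\mathbb R^{p\times p}$, $B,C^{\mathsf T}\in\mathbb R^p$, and $x^{-1}=x^0-Cs^0$. The state is $\xi^k=(x^k,s^k)$, and the $\gamma_k$ are independent with common law $\nu$. Recursion (2) is the case $(A,B,C)=(\beta,\alpha,1)$. The following is assumed throughout.

**Assumption 1.** The matrix $A$ is Schur stable, $(A,B)$ is controllable, $CB\ne0$, and the effective stepsize $a=C(I-A)^{-1}B$ is positive. The law $\nu$ has compact support and no atom at $-1$.

The transfer functions from $-u^k$ to $x^k-x^{k-1}$ and to $x^k$ are
$$
K(z)=C(zI-A)^{-1}B,\qquad G(z)=\frac{K(z)}{1-z^{-1}}.
$$

### C. A Chain Rule in Expectation

Let $\gamma\sim\nu$ have mean $\bar\gamma$ and variance $\sigma^2$, and let $\rho$ be the density of the absolutely continuous part of $\nu$. Define
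$$
J=\int_{-1}^0\frac{dt}{\rho(t)}\in[1,\infty].
$$
Thus $J$ is finite when the queries cover the entire segment from $x^{k-1}$ to $x^k$ densely enough.

If $J<\infty$, take a Lebesgue-null set $Z$ carrying the singular part of $\nu$. Set $\tau=1/\rho$ on $[-1,0]\setminus Z$ and $\tau=0$ elsewhere. Then $\mathbb E[\tau(\gamma)\varphi(\gamma)]=\int_{-1}^0\varphi\,dt$ for continuous $\varphi$. Since $Cs^k=x^k-x^{k-1}$, it follows that
$$
\mathbb E_k\big[\tau(\gamma_k)\langle u^k,Cs^k\rangle\big]=f(x^k)-f(x^{k-1}). \tag{5}
$$

A multiplier $q\in\mathbb R$ is called *admissible* if $J<\infty$ or $q=0$. Terms containing $q$ are omitted when $J=\infty$. Because $\mathbb E\tau=1$, $\mathbb E\tau^2=J$ and $\mathbb E[\gamma\tau]=-\frac12$, the variable $\gamma+q\tau(\gamma)$ has mean and variance
$$
\bar\gamma_q=\bar\gamma+q,\qquad \sigma_q^2=\sigma^2-(1+2\bar\gamma)q+(J-1)q^2.
$$

## III. Analysis

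### A. Loop Transformation

The integrator is separated from the stable dynamics by setting
$$
H=CA(I-A)^{-1},\qquad w^k=x^k+Hs^k.
$$
Then $w^{k+1}=w^k-au^k$ and $y^k=w^k+(\gamma_kC-H)s^k$. As in [1], a feedthrough $D$ is moved from the nonlinearity to the controller. With
$$
\Phi_D(s,u,t)=\big(D-\tfrac a2\big)\|u\|^2-\langle u,(tC-H)s\rangle,
$$
expanding $\|w^k-au^k\|^2$ gives
$$
\frac{\|w^{k+1}\|^2-\|w^k\|^2}{2a}=-\big(\langle u^k,y^k\rangle-D\|u^k\|^2\big)-\Phi_D(s^k,u^k,\gamma_k). \tag{6}
$$
The expression in parentheses is nonnegative when $D\le1/L$.

### B. Passivity with a Popov Multiplier

For a symmetric matrix $P$ and an admissible $q$, define a quadratic form on $\mathbb R^p\times\mathbb R\times\mathbb R$ by
$$
\begin{aligned}
\Lambda(s,\bar u,\tilde u)={}&\|As-B\bar u\|_P^2+B^{\mathsf T}PB\,\tilde u^2-\|s\|_P^2\\
&+\bar u(\bar\gamma_qC-H)s+\sigma_q\tilde u\,Cs-\big(D-\tfrac a2\big)(\bar u^2+\tilde u^2).
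\end{aligned}
$$

**Definition 1.** The *Popov index* $D^*$ is the infimum of the numbers $D$ for which $\Lambda\le0$ for some $P\succeq0$ and some admissible $q$.

The index depends on $\nu$ only through $(\bar\gamma,\sigma^2,J)$. Evaluating $\Lambda(0,0,1)$ shows that $D^*\ge a/2$.

**Lemma 1.** The inequality $\Lambda\le0$ holds if and only if
$$
\mathbb E\Big[\|As-Bu(\gamma)\|_P^2-\|s\|_P^2-\Phi_D\big(s,u(\gamma),\gamma+q\tau(\gamma)\big)\Big]\le0 \tag{7}
$$
for all $s\in\mathbb R^p$ and $u\in L^2(\nu)$. Moreover, $D^*$ is finite, and $D>D^*$ if and only if $\Lambda$ is negative definite for some $P\succ0$ and admissible $q$. In that case, the left side of (7) is at most $-\delta\|s\|^2$ for some $\delta>0$.

*Proof.* Decompose $u=\bar u+\tilde u\,e+u_\perp$ orthogonally in $L^2(\nu)$, where $\bar u$ is constant and $e=(\gamma+q\tau-\bar\gamma_q)/\sigma_q$. If $\sigma_q=0$, omit $e$ and put $\tilde u=0$. The left side of (7) equals
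$$
\Lambda(s,\bar u,\tilde u)+\Lambda(0,0,\|u_\perp\|).
$$
Hence $\Lambda\le0$ implies (7), with the stated margin if $\Lambda$ is definite. The converse is immediate for $\sigma_q>0$. For $\sigma_q=0$, it follows from $\Lambda(s,\bar u,\tilde u)=\Lambda(s,\bar u,0)+\Lambda(0,\tilde u,0)$.

Let $P_0\succ0$ solve $A^{\mathsf T}P_0A-P_0=-I$. The choice $P=P_0$, $q=0$ is feasible for large $D$. If $(P,q)$ is feasible for some $D'<D$, then $(P+\epsilon P_0,q)$ makes $\Lambda$ negative definite at $D$ for small $\epsilon>0$. Conversely, negative definiteness survives a small decrease of $D$. ∎

The next lemma, proved in Appendix A, expresses the index in the frequency domain. The value of $\operatorname{Re}G$ at $z=1$ is defined by continuity along the unit circle.

**Lemma 2.** The inequality $D>D^*$ holds if and only if there are an admissible $q$ and a number $r>0$ such that
$$
\Pi(\theta)=D+\operatorname{Re}\Big[\big(1+\bar\gamma_q(1-e^{-i\theta})\big)G(e^{i\theta})\Big]-\frac{\sigma_q^2}{4r}\big|K(e^{i\theta})\big|^2
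$$
is positive for all $\theta$ and satisfies $\frac1{2\pi}\int_{-\pi}^{\pi}\log\Pi(\theta)\,d\theta>\log r$.

The first two terms of $\Pi$ form a Popov inequality. The last term and the integral condition account for the sampling variance.

### C. Main Stability Result

**Theorem 1.** Consider the method (4) under Assumption 1.

*(i)* If $D^*<1/L$, there is a constant $c$, independent of $n$ and $f$, such that
$$
\sup_k\mathbb E\|\xi^k\|^2+\sum_{k=0}^\infty\mathbb E\|\nabla f(y^k)\|^2\le c\,\|\xi^0\|^2 \tag{8}
$$
for every $f\in\mathcal F_{0,L}$ and every initial state. Almost surely, the iterates are bounded and all their accumulation points are stationary. In particular, $x^k\to x^*$ almost surely if $x^*$ is the only stationary point. If $f\in\mathcal F_{m,L}$ with $m>0$, then $\mathbb E\|\xi^k\|^2$ decays geometrically.

*(ii)* If $D^*>1/L$, then for every $M$ and every $\epsilon>0$ there are integers $n$ and $N$, a number $m>0$, a $C^\infty$ function $f\in\mathcal F_{m,L}$ on $\mathbb R^n$, and a state $\xi^0\ne0$ such that
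$$
\mathbb P\big(\|x^N-x^*\|\ge M\|\xi^0\|\big)\ge1-\epsilon.
$$

*Proof of (i).* Choose $D\in(D^*,1/L)$, take $P\succ0$, $q$ and $\delta$ from Lemma 1, and set
$$
V^k=\frac{\|w^k\|^2}{2a}+\|s^k\|_P^2+qf(x^{k-1}).
$$
Combine (5) and (6), apply Lemma 1 to each of the $n$ coordinates, and use $\|u^k\|^2\le L\langle u^k,y^k\rangle$. The result is
$$
\mathbb E_kV^{k+1}\le V^k-\delta\|s^k\|^2-(1-DL)\,\mathbb E_k\langle u^k,y^k\rangle. \tag{9}
$$

It remains to bound $V^k$ from below, since $q$ may be negative. Let $V_\lambda$ be the quadratic form in $\xi$ obtained for $f(x)=\lambda x^2/2$ on $\mathbb R$. The form $V_0$ is positive definite. Suppose that $V_\lambda$ first becomes singular at some $\lambda\in(0,L]$. It is then positive semidefinite and vanishes at some $\xi\ne0$. Starting from this $\xi$, the right side of (9) is negative, because either $s\ne0$ or $y=x\ne0$. The left side is nonnegative, which is a contradiction.

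Thus $V_0$ and $V_L$ are both positive definite. Since $0\le f\le\frac L2\|\cdot\|^2$, there are $c_1,c_2>0$, independent of $n$ and $f$, with
$$
c_1\|\xi^k\|^2\le V^k\le c_2\|\xi^k\|^2.
$$
Summing (9) gives (8) and $\sum_k\mathbb E\|s^k\|^2<\infty$. The nonnegative supermartingale $V^k$ is almost surely bounded. Also, $u^k\to0$ and $y^k-x^k\to0$ almost surely, so every accumulation point is stationary by continuity of $\nabla f$.

If $m>0$, then $\langle u^k,y^k\rangle\ge m\|y^k\|^2$. The decrement in (9) is then at least a fixed positive multiple of $V^k$. ∎

Part (ii) is proved in Appendix B.

**Remark 1.** On the Hilbert space $\ell_2$, a single objective witnesses instability. Apply (ii) with $M=4^j$ and $\epsilon=2^{-j}$, rescale the $j$th example so that $\|\xi^0\|=2^{-j}$, and take the direct sum of the objectives. The sum lies in $\mathcal F_{0,L}$, and its iterates are almost surely unbounded by the Borel–Cantelli lemma. Below the threshold, the proofs of (8) and of almost sure boundedness apply unchanged on $\ell_2$.

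## IV. Discussion

For the recursion (2), the index has a closed form. Write $\gamma_\beta=\beta/(1-\beta)$.

**Corollary 1.** For (2),
$$
D^*=\frac{\alpha}{2(1-\beta)}+\frac{\alpha}{1-\beta^2}\min_{q\ \mathrm{admissible}}\Big[\sqrt{(\bar\gamma_q-\gamma_\beta)^2+\sigma_q^2}-\beta(\bar\gamma_q-\gamma_\beta)\Big]. \tag{10}
$$

*Proof.* Here $a=\alpha/(1-\beta)$ and $H=\gamma_\beta$. Put $b=\bar\gamma_q-\gamma_\beta$. By Lemma 1 it suffices to consider $P>0$. For such $P$, the inequality $\Lambda\le0$ is equivalent to
$$
4P(1-\beta^2)\big(D-\tfrac a2\big)\ge b^2+\sigma_q^2-4\alpha\beta Pb+4\alpha^2P^2.
$$
Divide by $4P(1-\beta^2)$ and take the infimum over $P$. The minimum over $q$ is attained because the bracket in (10) is at least $(1-\beta)\sqrt{b^2+\sigma_q^2}$. ∎

For a constant look-ahead $\gamma$, only $q=0$ is admissible, and (10) becomes
$$
D^*=\begin{cases}\dfrac{\alpha(2\gamma+1)}{2(1+\beta)},&\gamma\ge\gamma_\beta,\\[2ex]\dfrac{\alpha}{(1-\beta)^2}-\dfrac{\alpha(2\gamma+1)}{2(1-\beta)},&\gamma<\gamma_\beta.\end{cases}
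$$
This is the feedthrough of [1, Theorem 2]. Hence the bounds (3) cannot be raised in any dimension-free stability guarantee. Theorem 1(i) also removes the hypothesis of [1] that the gradient stays away from zero at infinity.

The second case contains HB and NAG, and it is the case in which randomization helps.

**Corollary 2.** Let $0<\beta<1$ and $0\le\bar\gamma<\gamma_\beta$, and put $q=\gamma_\beta-\bar\gamma$. Then
$$
\nu(dt)=\frac{q}{\gamma_\beta-t}\,\mathbf 1_{[-1,0]}(t)\,dt+\Big(1-q\log\tfrac1\beta\Big)\delta_{\gamma_\beta}(dt) \tag{11}
$$
is a probability law with mean $\bar\gamma$. With this law, the conclusions of Theorem 1(i) hold for (2) if and only if
$$
\alpha L<2(1-\beta). \tag{12}
$$
If $\alpha L>2(1-\beta)$, then Theorem 1(ii) applies to every law allowed by Assumption 1.

*Proof.* The density has mass $q\log(1/\beta)\le\gamma_\beta(1/\beta-1)=1$. By construction, $J<\infty$ and $\gamma+q\tau(\gamma)=\gamma_\beta$ almost surely. Hence the mean is $\gamma_\beta-q$, and (10) gives $D^*=a/2$. This proves that (12) is sufficient. The last assertion follows from the general bound $D^*\ge a/2$.

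For necessity, let $V^k=\|w^k\|^2/(2a)+qf(x^{k-1})$. Equations (5) and (6) give the identity
$$
\mathbb E_kV^{k+1}-V^k=-\mathbb E_k\big[\langle u^k,y^k\rangle-\tfrac a2\|u^k\|^2\big].
$$
If (12) fails and $f(x)=Lx^2/2$, then $V^k$ is a positive definite form in $\xi^k$ and $\mathbb EV^k$ is nondecreasing. So $\mathbb E\|\xi^k\|^2$ does not tend to zero unless $\xi^0=0$. ∎

The choices $\bar\gamma=0$ and $\bar\gamma=\beta$ give methods whose mean iterates on quadratics are exactly those of HB and NAG. The HB stepsize range grows by the factor $(1+\beta)/(1-\beta)$, still with one gradient evaluation per iteration. The proof also establishes an Aizerman-type property: mean-square convergence on the single quadratic $Lx^2/2$ implies (8) on all of $\mathcal F_{0,L}$.

The uniform law on $[-1,0]$ is nearly as good when $\beta$ is close to one. It has $J=1$ and $\sigma_q^2=1/12$ for every $q$, so (10) gives
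$$
D^*=\frac{\alpha}{2(1-\beta)}+\frac{\alpha}{\sqrt{12(1-\beta^2)}}.
$$

The same law recovers Popov's continuous-time criterion in every order. Consider the flow
$$
\dot s=\hat As-\hat B\nabla f(x),\qquad \dot x=\hat Cs,
$$
with $\hat A$ Hurwitz and $(\hat A,\hat B)$ controllable. Let $\hat K(\zeta)=\hat C(\zeta I-\hat A)^{-1}\hat B$ satisfy $\hat K(0)>0$, and put $\hat G(\zeta)=\hat K(\zeta)/\zeta$. The semi-implicit Euler scheme with step $h$ is (4) with
$$
A=(I-h\hat A)^{-1},\qquad B=hA\hat B,\qquad C=h\hat C.
$$
These matrices satisfy Assumption 1 for small $h$, since $CB=h\hat K(1/h)$ and $a=h\hat K(0)$.

**Corollary 3.** The following statements hold for all sufficiently small $h$.

*(i)* If $\inf_{\theta\ne0}\{1/L+\operatorname{Re}[(1+i\hat q\theta)\hat G(i\theta)]\}>0$ for some $\hat q\in\mathbb R$, and $\nu$ is uniform on $[-1,0]$, then $D^*<1/L$.

*(ii)* If $1/L+\operatorname{Re}\hat G(i\theta_0)<0$ for some $\theta_0\neq0$, and $\nu$ is a fixed law with $J=\infty$, then $D^*>1/L$.

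*Proof.* For $|z|=1$, the point $\zeta=(1-z^{-1})/h$ lies in the closed right half-plane, and $K(z)=h(1-h\zeta)\hat K(\zeta)$. Both $\hat K$ and $\zeta\hat K$ are bounded there. With $D=1/L$, $q=\hat q/h$ and fixed $r$, it follows that
$$
\Pi=1/L+\operatorname{Re}[(1+\hat q\zeta)\hat G(\zeta)]+O(h)
$$
uniformly. The function $(1+\hat q\zeta)\hat G$ is the sum of $\hat K(0)/\zeta$ and a bounded analytic function. By the minimum principle, the lower bound in (i) therefore extends to the half-plane. Lemma 2 applies with a small fixed $r$.

For (ii), choose $D>1/L$ with $D+\operatorname{Re}\hat G(i\theta_0)<0$. Since $q=0$, the value $\Pi(h\theta_0)$ is negative for small $h$ and every $r$. Hence $D^*\ge D$. ∎

## V. Numerical Results

Table I lists the critical value of $\alpha L$ for (2). The entries are evaluations of (10), and no simulation is involved.

**Table I.** Critical value of $\alpha L$ for several look-ahead laws.

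| Look-ahead law | $J$ | $\beta=0.9$ | $\beta=0.99$ |
|---|---|---|---|
| $\gamma=0$ (HB) | $\infty$ | 0.0105 | 0.000101 |
| $\gamma=\beta$ (NAG) | $\infty$ | 0.0116 | 0.000102 |
| Uniform on $[0,1]$ | $\infty$ | 0.0111 | 0.000101 |
| Uniform on $[-1,0]$ | $1$ | 0.177 | 0.0192 |
| Law (11), mean $0$ or $\beta$ | finite | 0.200 | 0.0200 |

The third row shows that randomness alone brings essentially no gain. The queries have to cover the segment just traversed. For the test function of [1], where $L\approx1.148$, the law (11) raises the certified HB stepsize at $\beta=0.9$ from about $0.0092$ to about $0.174$.

## VI. Closing Remarks

For the methods (4), dimension-free stability on $\mathcal F_{0,L}$ is decided by comparing $D^*$ with $1/L$. When $J=\infty$, the existence of a potential does not move the threshold, and passivity is exact. When $J<\infty$, the potential contributes exactly one Popov multiplier.

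The result has three limits. The equality case $D^*=1/L$ is settled here only for the law (11). The dimension in Theorem 1(ii) grows with $M$ and $1/\epsilon$, so the threshold in a fixed dimension may be larger. Finally, $D^*\ge a/2$ keeps the effective stepsize below $2/L$, and no accelerated rate is claimed.

## Appendix

### A. Proof of Lemma 2

Put $r_P=D-\frac a2-B^{\mathsf T}PB$ and
$$
\Lambda_r(s,\bar u)=\Lambda(s,\bar u,0)+\frac{\sigma_q^2}{4r}(Cs)^2.
$$
Maximizing over $\tilde u$ shows that $\Lambda$ is negative definite if and only if $\Lambda_r$ is negative definite for some $r\in(0,r_P)$. In that case $A^{\mathsf T}PA-P\prec0$, so $P\succ0$. The Hermitian extension of $-\Lambda_r$ takes the value $\Pi(\theta)$ at $\big(-(e^{i\theta}I-A)^{-1}B,\,1\big)$, because the terms in $P$ cancel and
$$
\operatorname{Re}G(z)=-\tfrac a2-\operatorname{Re}H(zI-A)^{-1}B,\qquad |z|=1.
$$

Suppose that $\Lambda_r$ is negative definite and $r<r_P$. Then $\Pi>0$. Let $W(z)$ be the square root of the matrix of $-\Lambda_r$ applied to $(-(zI-A)^{-1}B,1)$. This function is analytic for $|z|\ge1$, with $\|W(e^{i\theta})\|^2=\Pi(\theta)$ and $\|W(\infty)\|^2=r_P$. Since $\log\|W\|$ is subharmonic, the mean of $\log\Pi$ is at least $\log r_P>\log r$.

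Conversely, suppose that the two frequency conditions hold. Two standard consequences of $\Pi>0$ are used [16].

- By the Kalman–Yakubovich–Popov lemma, some symmetric $P_1$ makes $\Lambda_r$ negative definite.
- The stabilizing solution $P_2$ of the associated Riccati equation makes $-\Lambda_r$ the square of a linear form whose transfer function is the minimum-phase spectral factor of $\Pi$.

Jensen's formula shows that $\log r_{P_2}$ is the mean of $\log\Pi$, so $r_{P_2}>r$. A proper convex combination $P$ of $P_1$ and $P_2$, close to $P_2$, has $r_P>r$ and makes $\Lambda_r$ negative definite. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 1(ii)

Fix $D\in(1/L,D^*)$ and a compact interval $\mathcal I$ whose interior contains $[-1,0]$ and the support of $\nu$.

The proof first finds two input patterns that push $w^k$ outward on average, one raising $f$ and the other lowering it. Switching between them keeps the values of $f$ close to those of a quadratic. Far from the origin, a very small radial correction makes each input obey the sector bound. The resulting tree of trajectories is then interpolated by one objective.

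**Step 1: Two input strategies.** A *strategy* is a finite sequence of continuous maps $v^k:\mathcal I^{k+1}\to\mathbb R^d$, $0\le k<\ell$. Given $(t_0,\dots,t_{\ell-1})\in\mathcal I^\ell$, write $v^k=v^k(t_0,\dots,t_k)$, and let $\hat s^0=0$ and $\hat s^{k+1}=A\hat s^k-Bv^k$. Define the continuous functions
$$
X=-\sum_{k<\ell}\Phi_D(\hat s^k,v^k,t_k),\qquad Y=\sum_{k<\ell}\int_{-1}^0\big\langle v^k(t_0,\dots,t_{k-1},t),C\hat s^k\big\rangle\,dt.
$$
Expectations are taken with $t_k=\gamma_k$. The next lemma combines a separation argument in the spirit of [15] with the available storage of [14].

**Lemma 3.** There are strategies $v_+$ and $v_-$ with $\mathbb EX_\pm>0$ and $\pm\mathbb EY_\pm>0$.

*Proof.* Strategies can be scaled, padded with zeros, and combined in orthogonal direct sums. Hence the pairs $(\mathbb EX,\mathbb EY)$ form a convex cone. The strategy $v^0=1$, $v^1=\pm1$ has $Y=\mp CB$, so $\mathbb EY$ takes both signs. If the cone misses one of the two open quadrants in the statement, separation therefore gives $q\in\mathbb R$ with
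$$
\mathbb EX+q\,\mathbb EY\le0\quad\text{for all strategies.} \tag{13}
$$

This $q$ is admissible. Indeed, suppose that $q\ne0$, and apply (13) to $v^0=1$, $v^1=\pm\varphi(t_1)$. It follows that $\int_{-1}^0\varphi\,dt$ is bounded over continuous $\varphi$ with $\|\varphi\|_{L^2(\nu)}\le1$. The Riesz theorem gives $g\in L^2(\nu)$ with $g\,d\nu=\mathbf 1_{[-1,0]}\,dt$. Thus $g\rho=1$ almost everywhere on $[-1,0]$, and $J\le\|g\|_{L^2(\nu)}^2<\infty$.

For $s\in\mathbb R^p$ and a finitely supported sequence of scalar square-integrable inputs $v^k(\gamma_0,\dots,\gamma_k)$, define
$$
Q(s,v)=-\sum_k\mathbb E\,\Phi_D\big(\hat s^k,v^k,\gamma_k+q\tau(\gamma_k)\big),\qquad \hat s^0=s.
$$
For each fixed length, $Q$ is continuous in $L^2$, because $\hat s^k$ is independent of $\gamma_k$. Hence (13) and density give $Q(0,v)\le0$.

Let $S(s)=\sup_vQ(s,v)\ge0$. By controllability, $s$ is reached from $0$ in $p$ steps by deterministic inputs that are linear in $s$. Prefixing these inputs and using $Q(0,\cdot)\le0$ shows that $S(s)\le c\|s\|^2$. The quadratic form $Q$ obeys the parallelogram law, and taking suprema shows that $S$ does too. Therefore $S(s)=\|s\|_P^2$ for some $P\succeq0$.

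Now apply a first input $u(\gamma_0)$ with finitely many values, and continue almost optimally from each successor state. This proves (7) for such $u$, and density extends it to $L^2(\nu)$. By Lemma 1, $D\ge D^*$, which is a contradiction. ∎

Pad the two strategies so that they share $\ell$ and $d$. Let $3\kappa>0$ be the smallest of the four numbers $\mathbb EX_\pm$ and $\pm\mathbb EY_\pm$.

**Step 2: A tree of trajectories.** Let $\eta,\mu\in(0,1]$ be small, with $\mu<L/2$, and let $T$ be a large integer. Group time into *episodes* of $\ell$ steps and *stages* of $T$ episodes. The horizon consists of $T^4$ stages, so $N=\ell T^5$.

Since $\nu(\{-1\})=0$, there are finitely many disjoint compact intervals $I_i\subset\mathcal I\setminus\{-1\}$, each of length at most $1/T$, with $\nu(\bigcup_iI_i)\ge1-T^{-6}$. Fix points $\bar t_i\in I_i$.

The vertices of the tree are words $\omega$ of length at most $N$ in the letters $i$. The space $\mathbb R^n$ is the orthogonal sum of:

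- a line spanned by a unit vector $e_*$;
- a copy $\mathcal E_j$ of $\mathbb R^d$ for each episode $j$;
- a line spanned by a unit vector $e_\omega$ for each word $\omega$.

Each vertex carries a state $(w_\omega,s_\omega)$ and a query segment
$$
y_\omega(t)=w_\omega+(tC-H)s_\omega,\qquad t\in\mathcal I.
$$
The root has $w_\emptyset=T^2e_*-a\eta e_\emptyset$ and $s_\emptyset=-\eta Be_\emptyset$, so that $y_\emptyset(-1)=T^2e_*$.

One of the two strategies is used throughout each stage, by a rule given below, and it is restarted in every episode. Suppose that the step leaving $\omega$ belongs to episode $j$. Let $v_\omega(t)\in\mathcal E_j$ be the input that the strategy prescribes for this step, with the points $\bar t_i$ read earlier in the episode as its first arguments and $t$ as its last. For the child $\omega i$, define
$$
\begin{aligned}
\hat u_{\omega i}&=v_\omega(\bar t_i)+\eta e_{\omega i},\\
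b_{\omega i}&=D\|\hat u_{\omega i}\|^2-\langle\hat u_{\omega i},y_\omega(\bar t_i)\rangle,\\
u_{\omega i}&=\hat u_{\omega i}+b_{\omega i}\,w_\omega/\|w_\omega\|^2.
\end{aligned}
$$
The last summand is the radial correction. Set $w_{\omega i}=w_\omega-au_{\omega i}$ and $s_{\omega i}=As_\omega-Bu_{\omega i}$. Then $y_{\omega i}(-1)=y_\omega(0)$.

For a vertex with children, the intended value of $f$ at $y_\omega(t)$ is the Lipschitz function $F_\omega(t)$ determined by
$$
F_\omega'(t)=\begin{cases}\langle u_{\omega i},Cs_\omega\rangle,&t\in I_i,\\ \langle v_\omega(t),Cs_\omega\rangle,&t\notin\bigcup_iI_i,\end{cases}\qquad F_\emptyset(-1)=\tfrac\mu2T^4,\qquad F_{\omega i}(-1)=F_\omega(0).
$$
Put $\psi_\omega(t)=F_\omega(t)-\frac\mu2\|y_\omega(t)\|^2$. The number $\psi_\omega(-1)$, which is also defined at leaves, is called the *level* of $\omega$.

A stage uses $v_+$ if its initial level is nonpositive, and $v_-$ otherwise. It *succeeds* if $\|w\|^2/(2a)$ increases by at least $\kappa T$ and the change of level has the sign of the chosen strategy. A branch ends at depth $N$, or at the end of its first unsuccessful stage.

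**Step 3: Estimates.** In this step, implied constants are independent of $T$, $\eta$, $\mu$ and the vertex.

Assume inductively along a branch that $\|w\|\ge T^2/2$ and that the earlier radial corrections have norm at most one. Then the earlier inputs are $O(1)$, and $s_\omega=O(1)$ by Schur stability. The projection of $w$ onto the current $\mathcal E_j$ starts the episode at zero. At each step it is multiplied by $1-ab/\|w\|^2\in[0,2]$ and shifted by $O(1)$, so it remains $O(1)$ during the episode.

Since $e_{\omega i}$ is orthogonal to the state at $\omega$, it follows that $b_{\omega i}=O(1)$. The new radial correction is therefore $O(T^{-2})$, and $\langle u_{\omega i},w_\omega\rangle=O(1)$. Consequently, $\|w\|^2$ changes by $O(1)$ per step. Every stage starts with $\|w\|^2\ge T^4$, so $\|w\|^2\ge T^4-O(T)$ throughout. This closes the induction for large $T$.

The choice of $b_{\omega i}$ gives
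$$
\langle u_{\omega i},y_\omega(t)\rangle-D\|u_{\omega i}\|^2=O(1/T),\qquad t\in I_i. \tag{14}
$$

Let $\pi_\omega\in\mathbb R^p$ list the inner products of $w_\omega$ with the $p$ blocks of $s_\omega$. Then $\pi_\emptyset=O(1)$ and $\pi_{\omega i}=A\pi_\omega+O(1)$, so $\pi_\omega=O(1)$. Hence
$$
y_\omega'=O(1),\qquad \tfrac{d}{dt}\|y_\omega(t)\|^2=O(1),\qquad \psi_\omega'=O(1). \tag{15}
$$
The level thus changes by $O(T)$ in a stage, and in a successful stage it moves toward zero or across it. It follows that
$$
\psi_\omega(t)=O(T)\quad\text{on the whole tree.} \tag{16}
$$

Within an episode, the projection of $s_\omega$ onto $\mathcal E_j$ equals the state $\hat s^k$ of the strategy up to $O(T^{-2})$. By (6), (14) and (15), an episode changes
$$
\begin{aligned}
&\|w\|^2/(2a)&&\text{by}\quad X+O(\eta^2)+o(1),\\
&\text{the level}&&\text{by}\quad Y+O(\mu)+o(1).
\end{aligned} \tag{17}
$$
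By uniform continuity, $X$ and $Y$ may be evaluated here at arbitrary points of the intervals read during the episode, and $o(1)\to0$ uniformly as $T\to\infty$.

Fix $\eta$ and $\mu$ so that both errors in (17) are at most $\kappa$ for large $T$. From now on, constants may depend on $\eta$ and $\mu$.

**Step 4: The prescribed values are Lipschitz.** For vertices $\omega,\omega'$ with children, put $\Delta=\|y_\omega(t)-y_{\omega'}(t')\|$. The claim is that
$$
|\psi_\omega(t)-\psi_{\omega'}(t')|=O(T\Delta). \tag{18}
$$
By construction,
$$
\langle e_\omega,y_\omega(t)\rangle=-(1+t)\,\eta\,CB. \tag{19}
$$
Moreover, $e_\omega$ is orthogonal to $y_{\omega'}(t')$ whenever $\omega'\ne\omega$ and $\omega'$ is no deeper than $\omega$. Order the pair so that $\omega$ is at least as deep as $\omega'$. There are three cases.

1. If $\omega=\omega'$, then $|t-t'|=O(\Delta)$ by (19), and (15) gives (18).
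2. If $\omega\ne\omega'$ and $t=0$, then $\Delta\ge\eta|CB|$, and (16) gives (18).
3. If $\omega\ne\omega'$ and $t\ne0$, then $|1+t|=O(\Delta)$. Replace $(\omega,t)$ by the parent of $\omega$ with parameter $0$. By (15), this changes both the point and the value of $\psi$ by $O(\Delta)$.

Each member of the pair can be replaced at most once. After at most two replacements, case 1 or case 2 applies, which proves (18).

**Step 5: The objective.** By (16) and (18), the $\psi_\omega$ define a single function on the union of the segments, with size and Lipschitz constant $O(T)$. For large $T$, this union lies in $\|x\|\ge T^2/2$. Extend the function to $\mathbb R^n$ with the same bounds, using McShane's extension and truncation. Multiply it by a piecewise linear radial cutoff that vanishes for $\|x\|\le T^2/4$ and equals one for $\|x\|\ge T^2/2$. The product $\psi$ is $O(T)$-Lipschitz. Put
$$
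f_0(x)=\tfrac\mu2\|x\|^2+\psi(x).
$$

Say that a vector $g$ has *margin* $m$ at $x$ if $\|g-\frac L2x\|\le(\frac L2-m)\|x\|$. This is a convex condition on $g$, and it implies (1). For large $T$, the bound $\|\nabla\psi(x)\|\le\frac\mu2\|x\|$ holds almost everywhere, so $\nabla f_0$ has margin $\mu/2$.

The compact sets $\Sigma_{\omega i}=y_\omega(I_i)$ are pairwise disjoint, by (19) and $-1\notin I_i$. On $\Sigma_{\omega i}$, the function $f_0$ agrees with an affine function $g_{\omega i}$ whose gradient is $u_{\omega i}$. Since $\|u_{\omega i}\|\ge\eta$ and $D>1/L$, (14) gives
$$
\langle u_{\omega i},x\rangle>\|u_{\omega i}\|^2/L,\qquad x\in\Sigma_{\omega i},
$$
for large $T$. Fix such a $T$. There is then $m\in(0,\mu/6]$ such that every $u_{\omega i}$ has margin $3m$ near $\Sigma_{\omega i}$.

For small $\delta>0$, let $\chi(t)$ equal one on $[0,\delta^2]$, vanish on $[\delta,\infty)$, and be affine in $\log t$ in between. Define
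$$
f_1=f_0+\sum_{\omega i}\chi\big(\operatorname{dist}(\cdot,\Sigma_{\omega i})\big)\,(g_{\omega i}-f_0).
$$
For small $\delta$, the summands have disjoint supports. On each support, $|g_{\omega i}-f_0|$ is at most a constant, independent of $\delta$, times the distance to $\Sigma_{\omega i}$. Also, $|t\chi'(t)|\le1/\log(1/\delta)$. Hence $\nabla f_1$ is almost everywhere a convex combination of $\nabla f_0$ and $u_{\omega i}$, up to an error that tends to zero uniformly with $\delta$. For small $\delta$, it has margin $2m$.

Let $f$ be the convolution of $f_1$ with an even smooth mollifier of radius $\delta'<\delta^2$, shifted so that $f(0)=0$. For small $\delta'$, the gradient of $f$ is $\mu x$ when $\|x\|\le T^2/8$. Elsewhere,
$$
\big\|\nabla f(x)-\tfrac L2x\big\|\le\big(\tfrac L2-2m\big)(\|x\|+\delta')\le\big(\tfrac L2-m\big)\|x\|.
$$
Thus $f$ is a $C^\infty$ member of $\mathcal F_{m,L}$, and $\nabla f=u_{\omega i}$ on every $\Sigma_{\omega i}$.

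**Step 6: The run.** Start (4) at the root state. With probability at least $1-NT^{-6}=1-\ell/T$, all of $\gamma_0,\dots,\gamma_{N-1}$ lie in $\bigcup_iI_i$. The method then follows a branch of the tree until that branch ends.

For each stage, consider the four sums of $X_\pm$ and $\pm Y_\pm$ over its $T$ episodes, evaluated at the actual look-ahead values. Each is a sum of $T$ independent bounded variables with mean at least $3\kappa$. By Hoeffding's inequality, all these sums are at least $2\kappa T$ in every stage, except with probability at most $4T^4e^{-cT}$ for some $c>0$.

When both events occur, (17) shows that every stage succeeds. Therefore $\|w^N\|^2\ge2a\kappa T^5$. Since $x^N=w^N+O(1)$ and $\|\xi^0\|=T^2+O(1)$, the ratio $\|x^N\|/\|\xi^0\|$ is at least a positive constant times $\sqrt T$, with probability tending to one as $T\to\infty$. ∎
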